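\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Lower Bound for the Flat Dimension\\ of Singular Bayes Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quasi-regular cases of Yamada and Watanabe, the Bayes posterior behaves in function space like that of a regular model with $g$ parameters, even when the Fisher information vanishes. We ask how many flat directions remain in other singular cases. Consider a realizable analytic model with $d$ parameters and a positive prior, whose real log canonical threshold $\lambda$ and multiplicity $m$ are attained at an interior parameter. We prove that the support of the limit posterior contains a linear space of dimension at least $g^*=\lceil 4\lambda+m-1-d\rceil$. This number equals $g$ in a quasi-regular case. It follows that the low temperature limit of the singular fluctuation is at least $g^*/2$. If $(\lambda,m)$ is attained at finitely many parameters, all interior, then at every temperature a generic $g^*$-dimensional marginal of the limit posterior has a characteristic function with Gaussian decay. If the Kullback-Leibler function is comparable to a sum of squares of monomials and $(\lambda,m)$ is attained only at the origin, then the bound on the singular fluctuation holds at every temperature. Examples show that $g^*$ cannot be replaced by $g^*+1$ in any of these statements.
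\end{abstract}

\section{Introduction}

A learning machine with hidden variables or layers usually has a degenerate Fisher information matrix, and its posterior is not asymptotically normal. Watanabe \cite{Book,States} showed that its Bayes generalization and training errors nevertheless satisfy
\begin{equation}\label{eq:GT}
n\EE[G_n]\to\frac{\lambda-\nu}{\beta}+\nu,\qquad
n\EE[T_n]\to\frac{\lambda-\nu}{\beta}-\nu .
\end{equation}
Here $n$ is the sample size, $\beta$ is the inverse temperature, $\lambda$ is the real log canonical threshold, and $\nu=\nu(\beta)$ is the singular fluctuation. The threshold and its multiplicity $m$ have been computed for many machines. Much less is known about $\nu$. Recent work interprets it thermodynamically \cite{Plummer} or evaluates it along a single degenerate direction \cite{Dead}.

Yamada and Watanabe \cite{YW} found a class of singular machines, the quasi-regular cases, for which
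\[
\lambda=\nu=g/2,\qquad m=d-g+1,
\]
where $d$ is the number of parameters and $g$ is an integer. The reason is that the rescaled posterior becomes a normal distribution on a $g$-dimensional linear space of functions. Their proof needs the Kullback-Leibler function to be comparable to a sum of squares of products of disjoint sets of variables.

We show how much of this linear structure is forced by the numbers $\lambda$, $m$ and $d$ alone. Let $\ell$ be the largest dimension of a linear space contained in the support of the limit posterior. For a realizable analytic model with a positive prior, in which $(\lambda,m)$ is attained at an interior parameter, we prove
\begin{equation}\label{eq:main}
2\lim_{\beta\to\infty}\nu(\beta)\;\ge\;\ell\;\ge\;4\lambda+m-1-d .
\end{equation}
Both inequalities are equalities in a quasi-regular case, and the second is an equality in many other cases. Under the further assumptions given in Section 3, we also obtain results at finite $\beta$.

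The essential term in (\ref{eq:main}) is $m-1$. An elementary volume estimate shows that the Fisher information has rank at least $4\lambda-d$ (see the Remarks in Section 3, and \cite{Graziani} for polynomial networks). Inequality (\ref{eq:main}) adds one flat direction for each further order of the pole, whether or not the Fisher information detects it.

The closest result that we know is in complex geometry. Saito \cite{SaitoMicro} proved that the minimal exponent $\tilde\alpha$ of a holomorphic function of $d$ variables has multiplicity at most $d-2\tilde\alpha+1$. Real thresholds can exceed complex ones \cite{SaitoReal,Jaudon}, so this theorem does not apply directly. We prove a counterpart for integrals over real cycles, following Varchenko's idea \cite{Varchenko} that the Hodge filtration controls the orders of periods. We apply it to a linear combination of the components of the model whose coefficients are new variables. This device is familiar in the theory of $b$-functions \cite{Mustata}.

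\section{Framework of Singular Learning}

This section fixes the assumptions and recalls the known results that we use.

\subsection{Models and Errors}

Let $X_1,\dots,X_n$ be independent with density $q(x)$. Let $p(x|w)$, $w\in W\subset\RR^d$, be a model with prior $\varphi(w)$. The posterior is proportional to $\varphi(w)\prod_ip(X_i|w)^\beta$, and the predictive density $p^*$ is the posterior mean of $p(x|w)$. The errors $G_n$ and $T_n$ are the means of $\log(q/p^*)$ under $q$ and under the empirical distribution. Put
\[
f(w)=\log\frac{q(\cdot)}{p(\cdot|w)},\qquad K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .
\]
We always assume the conditions (A.1)--(A.3) of \cite{States}, with a smooth prior $\varphi>0$. Thus $W$ is compact, is the closure of an open set, and is defined by analytic inequalities. The map $f$ is $L^6(q)$-valued and analytic near $W$, with the integrable envelopes required there. The zero set of $K$ is nonempty, and we exclude the trivial situation in which it has an interior point. Let $H$ be the real Hilbert space $L^2(q)$. Then $K/\|f\|^2\to1/2$ as $K\to0$.

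\subsection{Invariants and the Limit Posterior}

The largest pole of $\int K(w)^z\varphi(w)dw$ is $-\lambda$, and its order is $m$. The singular fluctuation $\nu(\beta)$ is the limit of $(\beta/2)\EE[V_n]$, where $V_n$ is the sum over $i$ of the posterior variances of $\log p(X_i|w)$. We write
\[
c=2\lambda,\qquad L=\log(1/\ep),\qquad \Lambda_\ep=\ep^cL^{m-1}.
\]

\begin{Definition}{\bf (Limit Posterior)}
The limit measure is the nonzero measure $\mu$ on $H$ such that
\begin{equation}\label{eq:mu}
\lim_{\ep\to0}\frac1{\Lambda_\ep}\int_W\psi\bigl(f(w)/\ep\bigr)\varphi(w)\,dw=\int\psi\,d\mu
\end{equation}
for every bounded continuous $\psi$ with bounded support. Let $\xi$ be the centered Gaussian process with covariance $(u,u')_H$. The limit posterior is the random probability measure proportional to
\[
\exp\Bigl(-\frac\beta2\|u\|^2+\beta\xi(u)\Bigr)\mu(du).
\]
Its expectation is denoted by $\langle\;\cdot\;\rangle$.
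\end{Definition}

This is the renormalized posterior of \cite{Book}, written in the variable $u=\sqrt nf(w)$. The measure $\mu$ is homogeneous of degree $c$, and its support $\CC$ is a cone with compact base (see Lemma \ref{L:chart}). On $\CC$ we use a continuous homogeneous version of $\xi$.

\begin{Theorem}\label{T:known}
The limits (\ref{eq:GT}) hold, and
\[
2\nu(\beta)=\EE\bigl[\langle\xi(u)\rangle\bigr]=\beta\,\EE\bigl[\langle\|u-\langle u\rangle\|^2\rangle\bigr].
\]
\end{Theorem}
(Proof) See \cite[Chapter 6]{Book} and \cite{States}. (Q.E.D.)

\subsection{Monomial and Quasi-Regular}

\begin{Definition}
A model is in a monomial case if $0$ is an interior point of $W$ and $K(w)$ is bounded above and below on $W$ by positive multiples of $\sum_{a\in\mathcal A}w^{2a}$, for a finite set $\mathcal A$ of multi-indices.
\end{Definition}

The quasi-regular cases of \cite{YW} are the monomial cases in which the $w^a$ are the products over the $g$ blocks of a partition of the variables. There $\mu$ is a Lebesgue measure on a $g$-dimensional subspace of $H$.

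\section{Main Results}

We first define the quantities in the lower bound, and then state the theorems and give examples.

\begin{Definition}{\bf (Dominant Point, Flat Dimension)}
A point of $W$ is dominant if each of its neighborhoods $U$ satisfies
\[
\limsup_{\ep\to0}\Lambda_\ep^{-1}\operatorname{vol}\{w\in U\cap W;\ \|f(w)\|\le\ep\}>0 .
\]
The flat dimension $\ell$ is the largest dimension of a linear subspace of $H$ contained in $\CC$. We put
\[
g^*=\lceil4\lambda+m-1-d\rceil .
\]
\end{Definition}

The dominant points are the parameters at which the pair $(\lambda,m)$ is attained. In a quasi-regular case the origin is the only one, and $\ell=g^*=g$.

\begin{Theorem}{\bf (Main Theorem)}\label{T:main}
\\
(1) Assume that there is a dominant point in the interior of $W$. Let $\rho\ge0$ be the dimension of the set of such points. Then
\[
\ell\ge g^*+\rho .
\]
(2) Assume that there are finitely many dominant points, all in the interior of $W$. Then $\CC$ spans a finite-dimensional space $H_0$, and the Fourier transform of $\mu$ on $H_0$ is supported in an algebraic cone of codimension at least $g^*$.
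\\
(3) Under the assumption of (2), let $g^*\ge1$. For every $E$ in an open dense set of $g^*$-dimensional subspaces of $H_0$, there is $\delta>0$ such that, for all $0<\beta<\infty$,
\[
\bigl|\langle e^{i(\eta,u)}\rangle\bigr|\le C(\xi,\beta)\,e^{-\delta\|\eta\|^2/\beta}\qquad(\eta\in E).
\]
In particular, the marginal of the limit posterior on $E$ has a density that extends to an entire function.
\end{Theorem}

\begin{Corollary}\label{C:nu}
Under the assumption of Theorem \ref{T:main}(1), the limit $\nu(\infty)=\lim_{\beta\to\infty}\nu(\beta)$ exists, and
\[
\lim_{\beta\to\infty}\lim_{n\to\infty}n\EE[G_n]
=-\lim_{\beta\to\infty}\lim_{n\to\infty}n\EE[T_n]
=\nu(\infty)\ge\frac\ell2\ge\frac{g^*+\rho}2 .
\]
\end{Corollary}

\begin{Theorem}\label{T:mono}
In a monomial case whose only dominant point is the origin, $\nu(\beta)\ge g^*/2$ for all $0<\beta<\infty$.
\end{Theorem}

\noindent{\bf Remarks.}
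(1) Let $r$ be the Fisher rank at an interior true parameter. Then $f=O(\ep)$ on a box with $r$ sides of length $\ep$ and $d-r$ sides of length $\sqrt\ep$, so $r\ge4\lambda-d$. One cannot add $m-1$ to this bound, because $r=0$ in a quasi-regular case without blocks of size one.
\\
(2) An interior dominant point is needed. If a regular model is restricted to an orthant whose vertex is the true parameter, then $g^*=d$ and $\ell=0$.
\\
(3) Theorem \ref{T:main}(1) also bounds the threshold. Under its assumption, if $\CC$ contains no line, then $\lambda\le(d-m+1-\rho)/4$.

\vskip3mm
In the examples, $p(x|w)$ is normal with mean $F(w)$ and identity covariance, $q$ is standard normal, and $W=[-1,1]^d$. Up to an isometry, $\mu$ is obtained by putting $F$ in place of $f$ in (\ref{eq:mu}). Both examples are monomial cases whose only dominant point is the origin. This fact and the values of $(\lambda,m)$ can be read from the linear program in the proof of Theorem \ref{T:mono}.

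\vskip3mm\noindent
{\bf Example 1 (Sharpness).} For arbitrary integers $g,m,s\ge1$, let
\[
F=(a_1a_2\cdots a_m,\ b_2,\dots,b_g,\ z_1^2+\cdots+z_s^2)\in\RR^{g+1}.
\]
Then $d=g+m-1+s$, $\lambda=g/2+s/4$, and the multiplicity is $m$. Hence $g^*=g$. The measure $\mu$ is the product of a Lebesgue measure on $\RR^g$ and $t^{s/2-1}dt$ on $t>0$. Thus $\CC$ is a half-space and $\ell=g$. The Fourier transform of $\mu$ has support $\{0\}\times\RR$, of codimension $g$. The $(g+1)$-dimensional posterior vanishes on a half-space, so it has no entire density. Formula (\ref{eq:nuinf}) below gives $\nu(\infty)=g/2+1/4$. Therefore none of our statements holds with $g^*+1$ in place of $g^*$.

\vskip3mm\noindent
{\bf Example 2.} Let $F=ab^T$ with $a,b\in\RR^s$, $s\ge2$. Then $d=2s$, $\lambda=s/2$, $m=2$ and $g^*=1$. By homogeneity and rotation invariance, $\mu$ is an average of Lebesgue measures on the spaces $a\otimes\RR^s$. Its Fourier transform has support $\{\det\eta=0\}$, so Theorem \ref{T:main}(2) is again sharp. This cone lies in no hyperplane. Hence $\mu$ is invariant under no nonzero translation, and the cone in the theorem cannot in general be taken to be linear.

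\section{Proofs}

The main step is to locate the support of the Fourier transform of $\mu$. We do this for polynomial maps on products of spheres, and then pass to analytic maps.

In this section $F$ is an analytic map with values in a Hilbert space. It is defined near a compact domain, which is $W$, a closed ball, or a compact manifold, and the domain carries a smooth positive density. The zero set of $F$ is nonempty and nowhere dense. We say that $F$ has order $(c,m)$ and limit measure $\mu$ if (\ref{eq:mu}) holds for $F$. Dominant points are defined as before.

Apply Hironaka's theorem \cite{Hironaka} to $\|F\|^2$ and the boundary equations. We obtain a proper analytic map $\pi$ from a manifold $Y$, which is an isomorphism outside a normal crossing divisor. The preimage of the domain is covered by finitely many cubes $(-1,1)^d$, or orthants of them, on which
\[
F\circ\pi=y^\kappa a(y),\qquad \pi^*(\varphi\,dw)=|y^h|\varphi^*(y)\,dy,
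\]
with $a$ analytic and nowhere zero, and $\varphi^*>0$. Let $c$ be the minimum of $(h_i+1)/\kappa_i$ over all charts, and call a coordinate critical if it attains this minimum. Let $m$ be the largest number of critical coordinates in a chart. Let $S\subset Y$ be the set on which $m$ critical coordinates vanish. The first lemma is standard \cite{Book}. We include the calculation because it is used again in Lemma \ref{L:poly}.

\begin{Lemma}\label{L:chart}
The map $F$ has order $(c,m)$, and its set of dominant points is $\pi(S)$. The support of $\mu$ is the cone generated by the limits of $(F/\|F\|)\circ\pi$ at points of $S$.
\end{Lemma}
(Proof) Absorb a partition of unity into $\varphi^*$. In a chart with $m$ critical coordinates $x$ and other coordinates $z$, use on each orthant the variables
\[
r=|y^\kappa|/\ep,\qquad \theta_i=-L^{-1}\log|x_i|\quad(2\le i\le m),\qquad z .
\]
If $\kappa',h'$ are the exponents of $z$, then
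\begin{equation}\label{eq:chart}
\Lambda_\ep^{-1}|y^h|\,dy=\kappa_1^{-1}\,r^{c-1}dr\;d\theta_2\cdots d\theta_m\;\prod_i|z_i|^{h_i'-c\kappa_i'}dz .
\end{equation}
The last factor is integrable. On the support of $\psi(F/\ep)$ the variable $r$ is bounded. For $L\ge1$, the condition $|x_1|<1$ gives $\sum_{i\ge2}\kappa_i\theta_i\le1+|\log r|$. Hence dominated convergence applies.

Define $\theta_1$ by $\sum_{i\le m}\kappa_i\theta_i=1$. For fixed $(r,\theta,z)$ we have $|x_1|=\mathrm{const}\cdot\ep^{\theta_1}$. The point leaves the chart if $\theta_1<0$, and $x\to0$ if $\theta_1>0$. So the chart contributes the image, under $u=r\operatorname{sgn}(y^\kappa)a(0,z)$, of $\varphi^*(0,z)$ times the measure (\ref{eq:chart}), with $\theta$ restricted to the simplex
\[
\Delta=\Bigl\{\theta>0;\ \sum_{i\le m}\kappa_i\theta_i=1\Bigr\}.
\]
Charts with fewer critical coordinates contribute $o(\Lambda_\ep)$ to the integral. All assertions follow. (Q.E.D.)

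\vskip3mm
Next we bound the powers of the logarithm in a period. Let $X$ be a smooth irreducible complex affine variety of dimension $D$, and let $\Phi$ be a nonconstant regular function on it. Put $X_t=\Phi^{-1}(t)$ and $U=X\setminus X_0$. Over a small punctured disc, $\Phi$ is a locally trivial fibration. Let $\gamma_t\in H_{D-1}(X_t,\QQ)$ be a flat family for small $t>0$. We use three published results. The Hodge and weight filtrations \cite{DeligneII} are denoted by $\mathsf F$ and $\mathsf W$.

\vskip2mm\noindent
(H1) \cite{Grothendieck,DeligneReg} As $\omega$ runs over the regular $D$-forms on $X$, the forms $\omega/d\Phi$ span $H^{D-1}(X_t,\mathbb C)$. There is a convergent expansion
\begin{equation}\label{eq:period}
\int_{\gamma_t}\frac{\omega}{d\Phi}=\sum_{\alpha,l}b_{\alpha,l}(\omega)\,t^{\alpha-1}(\log t)^l .
\end{equation}
The exponents $\alpha$ are rational, have a common denominator, and are bounded below. The powers $l$ are bounded independently of $\omega$.

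\vskip2mm\noindent
(H2) \cite{DD} The Hodge filtration is contained in the pole order filtration. That is, every class in $\mathsf F^pH^D(U,\mathbb C)$ has the form $\omega/\Phi^{D-p+1}$ with $\omega$ regular on $X$. (Apply \cite{DD} on a smooth compactification and restrict to the affine variety $X$.)

\vskip2mm\noindent
(H3) \cite{SZ,SaitoMHM} Let $V\subset H^{D-1}(X_t,\QQ)$ be the generalized eigenspace of the monodromy for the eigenvalue $1$, and let $\mathsf N$ be the logarithm of the monodromy on it. Then $V$ has a limit mixed Hodge structure. Its weight filtration $\mathsf M$ satisfies $\mathsf N\mathsf M_l\subset\mathsf M_{l-2}$, and induces on each $\mathrm{Gr}^{\mathsf W}_eV$ the monodromy filtration centered at $e$. Only $e\ge D-1$ occurs, because $X_t$ is smooth. The map in the Wang sequence,
\[
\mathrm{res}:H^D(U)\to(V/\mathsf NV)(-1),
\]
is a morphism of mixed Hodge structures. It is dual to sweeping an invariant cycle around $t=0$.

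\begin{Lemma}\label{L:hodge}
Let $c$ be an integer. Suppose that $b_{\alpha,l}(\omega)=0$ for all $\omega$, all integers $\alpha<c$ and all $l\ge1$. Then $b_{\alpha,l}(\omega)=0$ for all $\omega$, all integers $\alpha$ and all $l\ge\max(1,D+2-2c)$.
\end{Lemma}
(Proof) Replace $\gamma$ by its component in the generalized eigenspace for the eigenvalue $1$. This is a rational class, and its periods consist of the terms of (\ref{eq:period}) with integer $\alpha$. On them $\mathsf N$ acts as $\pm2\pi i\,\partial/\partial\log t$. Let $s$ be the largest power of $\log t$ that occurs for some $\omega$. Suppose that $s\ge\max(1,D+2-2c)$.

By (H1), $\gamma$ annihilates $\mathsf N^{s+1}V$. Hence
\[
T(x)=\gamma\bigl(\mathsf N^s\,\mathrm{res}\,x\bigr)
\]
is a well-defined functional on $H^D(U,\mathbb C)$. Up to a constant factor it is rational, so its kernel is stable under complex conjugation. Integration around $t=0$ shows that $T(\omega/\Phi^\alpha)$ is a nonzero constant times $b_{\alpha,s}(\omega)$. Thus $T\ne0$. Since $s\ge1$, the hypothesis and (H2) show that $T$ annihilates $\mathsf F^p$ for $p=D+2-c$. It therefore annihilates $\overline{\mathsf F^p}$ as well.

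We claim that $T$ annihilates $\mathsf W_{D+s}$. On $\mathrm{Gr}^{\mathsf W}_eV$, the map $\mathsf N^{s+1}$ sends $\mathsf M_{l+2s+2}$ onto $\mathsf M_l$ whenever $l\le e-s-1$. This holds for $l=D-s-2$ and every $e$ that occurs. Induction on $e$ gives $\mathsf M_{D-s-2}\subset\mathsf N^{s+1}V$. If $x\in\mathsf W_{D+s}$, then $\mathrm{res}\,x$ is represented in $\mathsf M_{D+s-2}$, and $\mathsf N^s$ sends this representative into $\mathsf M_{D-s-2}$. So $T(x)=0$.

Every remaining graded piece of $H^D(U)$ has weight at least $D+s+1\ge2p-1$. A pure Hodge structure of such a weight is spanned by $\mathsf F^p$ and $\overline{\mathsf F^p}$. Hence $T=0$, which is a contradiction. (Q.E.D.)

\vskip3mm
The following estimate supplies the hypothesis of Lemma \ref{L:hodge}. Let $M$ be a product of unit spheres of positive dimensions, with its standard volume, and let $d=\dim M$. Let $F:M\to\RR^k$ be a polynomial map of order $(c,m)$.

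\begin{Lemma}\label{L:osc}
For each $j\ge1$ there is an open dense semialgebraic set $\mathcal G$ of real $j\times k$ matrices with the following property. If $P\in\mathcal G$, $A\in C_c^\infty(M\times(\RR^j\setminus0))$, $N>c$ is an integer and $\tau\ge3$, then
\begin{equation}\label{eq:osc}
\Bigl|\iint e^{i\tau v\cdot PF(w)}A(w,v)\,dv\,dw\Bigr|\le C\|A\|_{C^N}\,\tau^{-c}(\log\tau)^{m-1}.
\end{equation}
The constant is uniform when $P$ and the support of $A$ stay in compact subsets of $\mathcal G$ and of $M\times(\RR^j\setminus0)$.
\end{Lemma}
(Proof) Take $\pi$ algebraic, and stratify the compact manifold $Y$ by its normal crossing divisor. Let $\mathcal G$ consist of those $P$ for which $0$ is a regular value of $Pa(y)$ on every stratum. This does not depend on the chart, since $a$ is determined up to a nonvanishing scalar factor. The set $\mathcal G$ is open by compactness and semialgebraic by the Tarski-Seidenberg theorem. It is dense by Sard's theorem, because $a(y)\neq0$ makes $(P,y)\mapsto Pa(y)$ a submersion on each stratum.

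Work in a small chart centered at a point $y_0$. The phase is $\tau y^\kappa\,v\cdot Pa(y)$. If $Pa(y_0)\ne0$, integrate by parts in $v$. If $Pa(y_0)=0$, integrate by parts in the coordinates along the stratum of $y_0$. These coordinates occur in neither $y^\kappa$ nor $y^h$. The gradient of $v\cdot Pa$ in them is bounded below, because $P\in\mathcal G$ and $v$ stays away from $0$. In both cases each step gains a factor $(\tau|y^\kappa|)^{-1}$, uniformly for nearby $P$. Thus the integral is at most
\[
C\|A\|_{C^N}\int_M(1+\tau\|F\|)^{-N}dw .
\]
Since $F$ has order $(c,m)$,
\begin{equation}\label{eq:growth}
\operatorname{vol}\{\tau\|F\|\le R\}\le CR^c\tau^{-c}(\log\tau)^{m-1}\qquad(R\ge1).
\end{equation}
Summation over dyadic $R$ gives (\ref{eq:osc}). (Q.E.D.)

\vskip3mm
For a nonzero tempered measure $\mu$ on a Euclidean space, let $\cd(\mu)$ be the codimension of the real Zariski closure of $\supp\hat\mu$. It is additive under products of measures, and it is zero for the point mass $\delta_0$. For a finite linear combination, it is at least the minimum of its values on the terms.

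\begin{Lemma}\label{L:spec}
The limit measure of a polynomial map $F:M\to\RR^k$ of order $(c,m)$ satisfies
\[
\cd(\mu)\ge2c+m-1-d .
\]
\end{Lemma}
(Proof) In Steps 1--3 we assume that $c$ is an integer, that $m\ge2$, and that $j=2c+m-2-d$ is at least $2$. We prove $\cd(\mu)\ge j$ in this case.

\vskip2mm\noindent{\it Step 1. The leading term in (\ref{eq:osc}) vanishes.}
Fix $P\in\mathcal G$ and put
\[
\Phi(w,\sigma)=\sigma\cdot PF(w)\qquad\text{on }M\times S^{j-1}.
\]
The complexification $X$ of this manifold is a product of smooth affine quadrics, of dimension $D=d+j-1$. The standard volume form $\omega_0$ is regular and nowhere zero on $X$. So every regular $D$-form is $Q\omega_0$ with $Q$ a polynomial. For small $t>0$ the real level sets $\gamma_t=\{\Phi=t\}$ are compact and oriented, and they form a flat family of cycles. The period $I(t)$ of $Q\omega_0/d\Phi$ is the density of the image of $Q\,dw\,d\sigma$ under $\Phi$. It is integrable, so only $\alpha>0$ occurs in (\ref{eq:period}).

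It suffices to treat $Q$ even or odd in $\sigma$. Then the density satisfies $I(-t)=\pm I(t)$. For $B\in C_c^\infty(0,\infty)$, put
\[
J(\tau)=\int B(r)\iint e^{i\tau r\Phi}Q\,dw\,d\sigma\,dr=\int_0^\infty\Psi(\tau t)I(t)\,dt,
\]
where $\Psi(t)=\int B(r)(e^{irt}\pm e^{-irt})dr$ is a Schwartz function. Its Mellin transform, for $\alpha>0$, is
\[
\tilde\Psi(\alpha)=\int_0^\infty\Psi(t)t^{\alpha-1}dt
=\Gamma(\alpha)\bigl(e^{i\pi\alpha/2}\pm e^{-i\pi\alpha/2}\bigr)\int B(r)r^{-\alpha}dr .
\]
Inserting (\ref{eq:period}) gives
\begin{equation}\label{eq:mellin}
J(\tau)=\sum_{\alpha\le c}\sum_l b_{\alpha,l}(Q\omega_0)\,\partial_\alpha^l\bigl(\tau^{-\alpha}\tilde\Psi(\alpha)\bigr)+o(\tau^{-c}).
\end{equation}
On the other hand, Lemma \ref{L:osc} with $v=r\sigma$ gives $J(\tau)=O(\tau^{-c}(\log\tau)^{m-1})$. Hence the inner sum in (\ref{eq:mellin}) is zero for every $\alpha<c$.

Take $B\ge0$ and not identically zero, so that $\tilde\Psi$ has at most simple zeros on $\alpha>0$. If the largest $l$ with $b_{\alpha,l}\ne0$ were positive, the inner sum would contain a nonzero term $\tau^{-\alpha}(\log\tau)^l$ or $\tau^{-\alpha}(\log\tau)^{l-1}$. Therefore $b_{\alpha,l}=0$ for $\alpha<c$ and $l\ge1$.

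Now Lemma \ref{L:hodge} applies. Since $D+2-2c=m-1\ge1$, it gives $b_{c,l}=0$ for $l\ge m-1$. Returning to (\ref{eq:mellin}), we obtain, for all $B$ and $Q$,
\begin{equation}\label{eq:gain}
J(\tau)=O\bigl(\tau^{-c}(\log\tau)^{m-2}\bigr).
\end{equation}

\vskip2mm\noindent{\it Step 2. The transform $\hat\mu$ vanishes on $\Omega=\{P^Tv;\ P\in\mathcal G,\ v\ne0\}$.}
Let $\mu_\tau$ be the image of $\tau^c(\log\tau)^{1-m}dw$ under $\tau F$. By (\ref{eq:mu}) and (\ref{eq:growth}), $\mu_\tau\to\mu$ as tempered distributions. For $A\in C_c^\infty(\RR^j\setminus0)$, put
\[
R_\tau(P,A)=\int A(v)\,\hat\mu_\tau(P^Tv)\,dv .
\]
By (\ref{eq:gain}), $R_\tau(P,A)\to0$ when $A(r\sigma)=r^{1-j}B(r)Q(\sigma)$. Every $A$ is a $C^N$-limit of linear combinations of such functions supported in a fixed annulus, and $|R_\tau(P,A)|\le C\|A\|_{C^N}$ by Lemma \ref{L:osc}. So $R_\tau(P,A)\to0$ for every $A$.

The map $(P,v)\mapsto P^Tv$ is a submersion for $v\ne0$. Hence $\Omega$ is open, and every test function $\chi$ supported near a point of $\Omega$ is the fiber integral of some $A_P(v)\in C_c^\infty(\mathcal G\times(\RR^j\setminus0))$. The bound in Lemma \ref{L:osc} is locally uniform in $P$, so dominated convergence gives
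\[
\hat\mu(\chi)=\lim_{\tau\to\infty}\int R_\tau(P,A_P)\,dP=0 .
\]

\vskip2mm\noindent{\it Step 3. The complement of $\Omega$ has codimension at least $j$.}
The complement is semialgebraic. Suppose that it contains a submanifold of codimension at most $j-1$. Choose $P$ so that the affine map $v'\mapsto P^T(1,v')$ from $\RR^{j-1}$ meets this submanifold transversally at $v'=0$. The map still meets it for all nearby $P$, and some of these lie in $\mathcal G$. This contradicts the definition of $\Omega$. A semialgebraic set and its Zariski closure have the same dimension, so $\cd(\mu)\ge j$.

\vskip2mm\noindent{\it Step 4. The general case.}
We use the tensor power trick. We may assume $2c+m-1-d>0$. The function $w_1w_2$ on $S^2$ has order $(1,2)$. Take its product map with $s$ copies of $F$, defined on $S^2\times M^s$. Its limit measure is the product of the limit measures, and its order is $(sc+1,\,s(m-1)+2)$. If $s$ is large and $sc$ is an integer, Steps 1--3 apply with $j=s(2c+m-1-d)$. Hence
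\[
s\cd(\mu)+1\ge s(2c+m-1-d).
\]
Divide by $s$ and let $s\to\infty$. (Q.E.D.)

\vskip3mm
Replacing an analytic map by a polynomial one can change the limit measure. The next lemma recovers the original measure from finitely many replacements.

\begin{Lemma}\label{L:poly}
Let $F$ be an analytic map from a closed ball in $\RR^d$ to $\RR^k$, of order $(c,m)$, whose only dominant point is the center $0$. Then $\cd(\mu)\ge2c+m-1-d$.
\end{Lemma}
(Proof) Use $w$ as coordinates near the pole of the sphere
\[
S^d=\{\|w\|^2+(1+w_{d+1})^2=1\}.
\]
Let $F_N$ be the Taylor polynomial of $F$ of degree $N$, and define on $S^d$
\[
\tilde F_N=(F_N,\ w_1^N,\dots,w_{d+1}^N).
\]
The pole is its only zero. Near the pole $F_N-F=O(\|w\|^{N+1})$, so $\|\tilde F_N\|$ is comparable to $\|F\|+\|w\|^N$. Hence the domination in Lemma \ref{L:chart} also applies to $\psi(\tilde F_N/\ep)$, in the charts of $F$.

In a chart that meets $S$, write $\pi(x,z)=\sum_\alpha\pi_\alpha(z)x^\alpha$. Here $\pi_0\equiv0$, because $\pi(S)=\{0\}$. Put
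\[
e(\theta)=\min\{\alpha\cdot\theta;\ \pi_\alpha\not\equiv0\}.
\]
This function is positive on $\Delta$, and it is the minimum of finitely many linear functions. For almost every $(r,\theta,z)$ a single monomial dominates, so $\|w\|$ is comparable to $\ep^{e(\theta)}$. If $Ne(\theta)>1$, then $\tilde F_N/\ep$ has the same limit as $(F/\ep,0)$. If $Ne(\theta)<1$, it tends to infinity. The set where $Ne(\theta)=1$ is null for large $N$.

Let $\mu_i$ be the contribution of the $i$th chart to $\mu$. Let $p_i(N)$ be the proportion of its simplex on which $Ne(\theta)>1$, so that $p_i(N)\to1$. We have shown that, for large $N$, the map $\tilde F_N$ has order $(c,m)$, and that its limit measure is a fixed positive multiple of
\[
\sum_ip_i(N)\,\mu_i\otimes\delta_0 .
\]
These measures span a finite-dimensional space, which is closed. So their limit $\mu\otimes\delta_0$ is a finite linear combination of them. Lemma \ref{L:spec} completes the proof. (Q.E.D.)

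\vskip3mm
The last lemma passes from the Fourier transform to the support.

\begin{Lemma}\label{L:flat}
Let $\mu\ne0$ be a positive, locally finite, homogeneous measure on $\RR^k$. Then $\supp\mu$ contains a linear subspace of dimension $\cd(\mu)$.
\end{Lemma}
(Proof) Let $Z$ be the Zariski closure of $\supp\hat\mu$. By Zariski density, there is $\eta_0\in\supp\hat\mu$ near which $Z$ is a manifold of codimension $\cd(\mu)$. Let $E$ be its conormal space at $\eta_0$.

Every nonzero element of $E$ lies in the wave front set of $\hat\mu$ over $\eta_0$. To see this, straighten $Z$ to $\{\eta''=0\}$, which is allowed because wave front sets are invariant under coordinate changes \cite[Section 8.2]{Hormander}. The Fourier transform of a localization of $\hat\mu$ is then a polynomial in $u''$ for each fixed $u'$. If it decayed in a cone around some $(0,u_0'')$, all these polynomials would vanish. This would contradict $\eta_0\in\supp\hat\mu$.

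On the other hand, let $u_0\notin\supp\mu$. In a cone around $u_0$, the distance from $u$ to $\supp\mu$ is at least a positive multiple of $\|u\|$. For $\chi\in C_c^\infty$, the inverse Fourier transform of $\chi\hat\mu$ is the convolution of $\mu$ with a Schwartz function, so it decays rapidly in this cone. Thus the corresponding direction, $u_0$ or $-u_0$ according to the sign convention, is not in the wave front set. Hence $u_0\notin E$. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem)} We prove (2), (3) and (1) in this order.

(2) Let $o$ be a dominant point, and let $\mathfrak m$ be the maximal ideal of the ring of analytic germs at $o$. Let $\mathfrak a$ be the ideal generated by the functions $(f,v)_H$, $v\in H$. The ring is Noetherian, so $\mathfrak a/\mathfrak m\mathfrak a$ has finite dimension. Hence the $v$ with $(f,v)_H\in\mathfrak m\mathfrak a$ form a subspace of finite codimension in $H$. For such $v$, the ratio $(f,v)_H/\|f\|$ tends to zero at $o$. So all limits of $f/\|f\|$ at $o$ lie in a finite-dimensional space. By Lemma \ref{L:chart}, $H_0$ has finite dimension.

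The directions $f/\|f\|$ lie in a compact subset of $H$, as the normal form shows. So there is a finite-dimensional $H_1\supset H_0$ such that the orthogonal projection $F$ of $f$ to $H_1$ satisfies $\|F\|\ge\|f\|/2$. Then $\mu$ is the sum of the limit measures of $F$ on small balls around the dominant points. Lemma \ref{L:poly} gives $\cd(\mu)\ge g^*$ on $H_1$, and hence on $H_0$, since $\cd(\delta_0)=0$. The Zariski closure $Z$ of $\supp\hat\mu$ is a cone by homogeneity.

(3) Since $Z$ has codimension at least $g^*$, the $g^*$-dimensional subspaces $E$ with $E\cap Z=\{0\}$ form an open dense set. For such $E$ there is $\delta_1>0$ with $\dist(\eta,Z)\ge\delta_1\|\eta\|$ on $E$. The characteristic function is a constant times $\hat\mu*\hat G$, where $G(u)=\exp(-\beta\|u\|^2/2+\beta\xi(u))$ and $\xi$ is linear on $H_0$. Every derivative of $\hat G(\zeta)$ is $O(e^{-\|\zeta\|^2/(4\beta)})$. In evaluating the convolution at $\eta\in E$ with $\|\eta\|\ge1$, we may smoothly cut out the region $\|\zeta\|\le\delta_1\|\eta\|/2$. Since $\hat\mu$ is tempered, the stated bound follows. Fourier inversion then gives an entire density.

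(1) The proof of (2) used only that $f$ is an analytic map to a Hilbert space. We apply it to a slice. Take a resolution for $f$, and work over the interior of $W$. There $S$ is a manifold, and $\rho$ is the largest rank of $\pi|_S$. Choose $\rho$ coordinates $w'$ such that $w'\circ\pi|_S$ has rank $\rho$ somewhere. By Sard's theorem, there is $t\in w'(\pi(S))$ that is a regular value of $w'\circ\pi$ on every stratum of the divisor.

Along $Y_t=\{w'\circ\pi=t\}$, the functions $w'\circ\pi-t$ can be taken as coordinates together with the equations of the divisor. So $Y_t$ is a resolution of the slice $\{w'=t\}$, with the same exponents $\kappa$ and $h$. It has $m$ vanishing critical coordinates exactly on the nonempty set $S\cap Y_t$.

At a point of this set, the differentials of $\pi|_S$ and $w'\circ\pi|_S$ both have rank $\rho$, so they have the same kernel. Hence $\pi$ is locally constant on $S\cap Y_t$. Since $\pi$ is proper, $\pi(S\cap Y_t)$ is discrete. Take a small closed ball in the slice around one of its points. On this ball $f$ has order $(c,m)$ and a single dominant point. The ball has dimension $d-\rho$. By (2) and Lemma \ref{L:flat}, the support of its limit measure contains a linear space of dimension at least $g^*+\rho$. By Lemma \ref{L:chart}, this support is contained in $\CC$. (Q.E.D.)

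\vskip3mm\noindent
{\bf (Proof of Corollary \ref{C:nu})} Let $\xi^*$ be the maximum of $|\xi|$ on the unit vectors of $\CC$. As the supremum of a continuous Gaussian process, it has all moments. Integration by parts in the radial variable gives
\[
\langle\|u\|^2\rangle=c/\beta+\langle\xi(u)\rangle,\qquad\text{hence}\qquad\langle\|u\|^2\rangle\le2c/\beta+(\xi^*)^2 .
\]
As $\beta\to\infty$, the limit posterior concentrates on the maximizers of $\xi(u)-\|u\|^2/2$ in $\CC$. At each maximizer, $\xi(u)$ equals the maximum of $\xi(v)_+^2$ over unit vectors $v\in\CC$. By Theorem \ref{T:known} and dominated convergence,
\begin{equation}\label{eq:nuinf}
2\nu(\infty)=\EE\Bigl[\max_{v\in\CC,\ \|v\|=1}\xi(v)_+^2\Bigr].
\end{equation}
On an $\ell$-dimensional subspace the maximum is chi-square with $\ell$ degrees of freedom, so $2\nu(\infty)\ge\ell$. The rest follows from (\ref{eq:GT}) and Theorem \ref{T:main}(1). (Q.E.D.)

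\vskip3mm\noindent
{\bf (Proof of Theorem \ref{T:mono})} We start from the Newton polyhedron description of $(c,m)$ (see \cite{Lin}), keeping the estimate that we need. Let $c'$ and $\Theta$ be the optimal value and the optimal set of the linear program
\[
\text{minimize }\sum_i\theta_i\quad\text{subject to}\quad\theta\ge0,\quad a\cdot\theta\ge1\ \ (a\in\mathcal A).
\]
Put $t_i=-\log|w_i|$, so that $dw=e^{-\sum t_i}dt$ on each orthant. On $\{\|f\|\le R\ep\}$ we have $t_i\ge-C$ and $a\cdot t\ge L-C$, and hence $\sum t_i\ge c'L-C$, with varying constants $C$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities, and the constant depends only on their linear parts \cite{Hoffman}. Applied to $L\Theta$, this gives, for some $\delta>0$,
\begin{equation}\label{eq:hoff}
e^{-\sum t_i}\le C\ep^{c'}e^{-\delta\dist(t,L\Theta)} .
\end{equation}
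Conversely, for large $C_0$, the set $L\Theta+[C_0,C_0+1]^d$ lies in $\{w\in W;\|f\|\le\ep\}$, and its volume has order $\ep^{c'}L^{\dim\Theta}$. Thus $c=c'$ and $m=\dim\Theta+1$. If some $\theta_i$ vanished on all of $\Theta$, this set would stay away from the origin and produce another dominant point. So all coordinates are positive on the relative interior of $\Theta$.

For $\theta$ in this relative interior, $f(\ep^{\theta_1}s_1,\dots,\ep^{\theta_d}s_d)=O(\ep)$ for each $s$. Hence every Taylor exponent $\alpha$ of $f$ satisfies $\alpha\cdot\theta\ge1$ there. If equality holds at one such point, it holds on the affine hull $\tilde\Theta$ of $\Theta$. Let $f_0$ be the polynomial formed by the terms of $f$ for which equality holds.

The set $\tilde\Theta\cap\{\theta\ge0\}$ is a polytope of dimension $m-1$. Let $v$ be one of its vertices. There is a set $I$ of $m-1$ indices such that $v_I=0$ and $\theta_I$ is a coordinate system on $\tilde\Theta$. For $\theta\in\tilde\Theta$, substitute
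\[
w_i=\pm\ep^{\theta_i}\quad(i\in I),\qquad w_i=\ep^{\theta_i}s_i\quad(i\notin I).
\]
Then $dw=\Lambda_\ep\,d\theta_I\,ds$. In the variables $(\theta_I,\log|s_i|)$, the bound (\ref{eq:hoff}) gives an integrable majorant, and it shows that $\theta\notin\Theta$ contributes nothing in the limit. For $\theta$ in the relative interior of $\Theta$, we have $w\to0$ and $f(w)/\ep\to f_0(\pm1,s)$. Therefore $\mu$ is a positive multiple of the sum, over the signs, of the images of $ds$ under $f_0(\pm1,\cdot)$.

Since $\mu$ is finite on bounded sets, every $s_i$ occurs in $f_0$. All exponents of $f_0$ satisfy $\alpha\cdot v=1$, so $v_i\le1$. Put $J=\{i;\ v_i>1/2\}$. Then
\[
c=\sum_iv_i\le|J|+\frac{d-m+1-|J|}2,
\]
that is, $|J|\ge g^*$. The relation $\alpha\cdot v=1$ also shows that $f_0$ is jointly affine in $s_J$. This affine map is injective for almost all values of the other variables, again because $\mu$ is finite on bounded sets.

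Lift the limit posterior to the signs and $s$, and condition on everything except $s_J$. Then $u$ is normal on an affine space of dimension $|J|$, with variance $1/\beta$ in each direction. By the law of total variance, $\beta\langle\|u-\langle u\rangle\|^2\rangle\ge|J|$. Theorem \ref{T:known} gives $2\nu(\beta)\ge g^*$. (Q.E.D.)

\section{Discussion}

We consider first what the bound says about the theory, and then how it can be used.

\subsection{Theoretical aspects}

Table \ref{tab} compares the cases. The quasi-regular theorem identifies the limit posterior completely. No such description follows from $(\lambda,m,d)$ in general, but these numbers still force $g^*$ flat directions. Example 1 shows that they force no more. It also shows that $\lambda-\nu(\infty)$ can be arbitrarily large.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & regular & quasi-regular & monomial & singular\\
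\hline
$g^*$ & $d$ & $g$ & \multicolumn{2}{c|}{$\lceil4\lambda+m-1-d\rceil$}\\
\hline
$\ell$ & $d$ & $g$ & $\ge g^*$ & $\ge g^*$\\
\hline
$\nu(\infty)$ & $d/2$ & $g/2$ & $\ge g^*/2$ & $\ge g^*/2$\\
\hline
$\nu(\beta)$ & $d/2$ & $g/2$ & $\ge g^*/2$ & not proved\\
\hline
\end{tabular}
\caption{Flat dimension and singular fluctuation. The monomial column assumes that the origin is the only dominant point. The singular column assumes an interior dominant point.}
\label{tab}
\end{table}

We have not proved $\nu(\beta)\ge g^*/2$ at finite $\beta$ beyond Theorem \ref{T:mono}. That proof writes $\mu$ as a positive mixture of Lebesgue measures on affine spaces of dimension at least $g^*$. We do not know whether such a decomposition exists for all analytic models whose dominant points are interior.

\subsection{Practical aspects}

It was proposed in \cite{YW} to test Markov chain Monte Carlo methods on machines whose invariants are known. Theorem \ref{T:mono} gives a one-sided test on a larger class, in which the monomials may share variables. A linear program computes $g^*$, and the exact posterior satisfies $\lim_n\beta\EE[V_n]\ge g^*$. A smaller limiting value means that the sampler underestimates the posterior variance. The statement is asymptotic, and we give no rate in $n$.

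\section{Conclusion}

For realizable analytic models with a positive prior and an interior dominant point, the support of the limit posterior contains a linear space of dimension at least $4\lambda+m-1-d$. Half of this number bounds the low temperature limit of the singular fluctuation from below. Quasi-regular cases attain both bounds, and the bound on the dimension is also attained outside that class for every multiplicity.

\end{document}
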